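# A Finite-Dimensional Proof of the Schrödinger Bridge Comparison for Moment-Informed Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Moment-Informed Flow Matching (GMI-FM) joins two population snapshots by the least-energy interpolant that matches an intermediate average. Its main guarantee states that this interpolant, after adding Brownian-bridge noise, is nearly the best approximation in its family to the Schrödinger bridge with the same constraint. The existing proof evaluates a relative entropy on path space, using disintegration, the entropy chain rule and the Cameron–Martin theorem. We show that this evaluation is unnecessary. We add the same noise to two interpolants and observe them on a finite time grid. The noise density and the normalising constant cancel, and one application of Jensen's inequality gives the bound, with the original assumptions and constant. The two accompanying exact results follow from the same inequality.

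## 1 Introduction

A population of cells or particles can often be sampled in detail at only a few times, while averages over it are cheap to record in between. GMI-FM (Anonymous, 2026) uses such averages by bending straight paths between two snapshots, at least energy, until the averages are matched. A Schrödinger bridge (SB) uses them by selecting the compatible path law with least entropy relative to Brownian motion (Léonard, 2014).

The main theoretical result of Anonymous (2026), their Proposition 2, links these two selections. Among the noisy versions of all feasible interpolants in a family, the one with least energy is closest to the constrained SB, up to an explicit error. Their proof first derives a formula for the relative entropy of each noisy interpolant with respect to the bridge, and then estimates its terms.

In this work, we use the fact that the result concerns only a *difference* of two relative entropies. On a finite grid, this difference is the expectation of a function of the noise that becomes concave after subtracting a quadratic. The mean of that quadratic is the claimed error.

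Our contributions are as follows:

1. We prove a comparison inequality for two interpolants from finite-dimensional densities and Jensen's inequality. The only specialised result cited is that relative entropy is continuous along increasing σ-fields.
2. We deduce the SB comparison at full strength.
3. We recover the entropy interpretation of the regulariser and the exact solution for a mean constraint, which are Propositions 1 and 3 of Anonymous (2026).

## 2 Preliminaries and Setting

**Paths and noise.** Let $X$ be the coordinate process on $C([0,1];\mathbb R^d)$. Write $Z=(X_0,X_1)$ and $\ell_t=(1-t)X_0+tX_1$. Fix $\sigma>0$ and $\tau\in(0,1)$, and let $N=\sigma B$, where $B$ is a standard Brownian bridge independent of $Z$. Then

$$\mathbb E\|N_\tau\|^2=dc,\qquad c:=\sigma^2\tau(1-\tau).$$

**Interpolants.** Let $Z\sim\pi$. An *interpolant* is a path $I=\ell+h$, where $h_t=h(t,Z)$ is measurable, is almost surely absolutely continuous in $t$, vanishes at $t=0,1$, and has finite energy

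$$A(I)=\mathbb E\int_0^1\|\dot h_t\|^2\,dt.$$

Its *noisy lift* is $Q_I=\operatorname{Law}(I+N)$. Given an observation function $f$ and a target $a$, we call $I$ *feasible* if $\mathbb Ef(I_\tau)=a$. GMI-FM minimises $R_{\rm lin}=\alpha A$, with $\alpha>0$, over a family of feasible interpolants.

**The constrained bridge.** Let $p_0,p_1$ be the endpoint laws, and let $R$ be the law of Brownian motion with diffusion coefficient $\sigma$ started from $p_0$. The constrained SB is

$$P^\star\in\arg\min\big\{\mathrm{KL}(P\|R):\ P_0=p_0,\ P_1=p_1,\ \mathbb E_Pf(X_\tau)=a\big\},\tag{1}$$

where the last constraint includes integrability of $f(X_\tau)$. Related work is discussed in Appendix B.

## 3 Comparing Interpolants under Common Noise

We first state the comparison inequality and then apply it to the constrained SB. Proofs are in Appendices C and D.

### 3.1 A pairwise inequality

The inequality applies to any target that reweights Brownian bridges at time $\tau$.

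**Definition 1** ($F$-bridge). A path law is an *$F$-bridge* if it has a density $g(Z)e^{F(X_\tau)}$, with $g\ge0$, relative to the law of $\ell+N$ for some distribution of $Z$.

Both $R$ and $Q_\ell$ are laws of $\ell+N$, so they are $0$-bridges. A solution of (1) with moment multiplier $\lambda^\star$ is a $\lambda^\star f$-bridge (Appendix C.1).

**Proposition 1** (Pairwise comparison). *Let $P$ be an $F$-bridge with endpoint law $\pi$, where $F\in C^2(\mathbb R^d;\mathbb R)$ and*

$$\kappa:=\tfrac12\sup_{x,y}\|\nabla^2F(x)-\nabla^2F(y)\|_{\rm op}<\infty.$$

*Suppose that $\pi$ has finite second moments or that $F=0$. Put $L(I)=A(I)/(2\sigma^2)-\mathbb EF(I_\tau)$. Then any two interpolants $I,J$ satisfy*

$$\mathrm{KL}(Q_I\|P)\le \mathrm{KL}(Q_J\|P)+L(I)-L(J)+\kappa dc.\tag{2}$$

### 3.2 Consequences for Schrödinger bridges

Taking $F=0$ identifies the regulariser as a relative entropy. This Cameron–Martin identity is an input to the original proof of the main result. Here it is a by-product and is not used again.

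**Corollary 1** (Energy as relative entropy; Anonymous, 2026, Proposition 1). *For every coupling $\pi$ and every interpolant $I$, we have $\mathrm{KL}(Q_I\|Q_\ell)=A(I)/(2\sigma^2)$.*

Taking $F=\lambda^\star f$ gives the main result, because $\mathbb EF(I_\tau)$ is then the same for all feasible interpolants.

**Proposition 2** (Comparison with the constrained SB; Anonymous, 2026, Proposition 2). *Let $p_0,p_1$ have finite second moments, and let $f\in C^2(\mathbb R^d;\mathbb R)$ satisfy $\sup_x\|\nabla^2f(x)\|_{\rm op}\le H$. Suppose that (1) has a solution $P^\star$ of finite relative entropy, and that its dual is attained with finite moment multiplier $\lambda^\star$. Take $\pi=P^\star_{0,1}$. Let $I^\star$ minimise $A$ over an arbitrary family $\mathcal I$ of feasible interpolants, and set $\varepsilon_{\rm app}=\inf_{J\in\mathcal I}\mathrm{KL}(Q_J\|P^\star)$. Then $\varepsilon_{\rm app}<\infty$ and*

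$$0\le \mathrm{KL}(Q_{I^\star}\|P^\star)-\varepsilon_{\rm app}\le|\lambda^\star|\,H\,d\,\sigma^2\tau(1-\tau).\tag{3}$$

For a mean constraint, the bridge is itself a noisy lift, and no assumption on the dual is needed.

**Proposition 3** (Mean constraint; Anonymous, 2026, Proposition 3). *Let $p_0,p_1$ have finite second moments, let $P^\star$ be a finite-entropy solution of (1) with $f(x)=x$, and take $\pi=P^\star_{0,1}$. Among all feasible interpolants, the almost surely unique minimiser of $A$ is*

$$I^\star_t=\ell_t+b(t)\Delta,\qquad b(t)=\min\Big\{\frac t\tau,\frac{1-t}{1-\tau}\Big\},\qquad\Delta=a-\mathbb E\ell_\tau.$$

*Moreover, $Q_{I^\star}=P^\star$ and $W_2(\operatorname{Law}(I_t^\star),P_t^\star)\le\sigma\sqrt{d\,t(1-t)}$ for every $t$.*

## 4 Conclusion

The comparison between GMI-FM and the constrained Schrödinger bridge is an instance of Jensen's inequality. Giving two interpolants the same noise cancels every term that would otherwise require Gaussian analysis on path space. Appendix A compares the two proofs.

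## A Discussion

**What is simplified.** The final calculation in Anonymous (2026, Appendix G.3) is short, but it rests on an exact path-space formula. That formula requires conditional path laws, the entropy chain rule, the Cameron–Martin theorem for the pinned bridge, and integrability of a conditional log-normaliser. The proof of (2) requires none of these. It uses densities on Euclidean space and a limit valid for arbitrary probability measures. The saving is therefore chiefly in the machinery needed.

**What the argument uses.** The density of the added noise cancels before its form matters. For the same target $P$, the proof of (2) thus applies to lifts built from any centred, square-integrable, continuous noise that is independent of $Z$, vanishes at the endpoints and has densities on the grids. The factor $dc$ becomes the second moment of that noise at time $\tau$.

The proof of Proposition 2 also gives the error $\kappa dc$, which vanishes for quadratic $f$. In that case the least-energy interpolant is exactly optimal in its family. This last fact can also be read from the original formula.

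**Limitations.** As in the original, Proposition 2 assumes a multiplier and concerns an exact minimiser. We do not revisit the separate Wasserstein estimate for covariance constraints in Anonymous (2026, Appendix H.4).

## B Related Work

**Gaussian approximation on path space.** The statements of Corollary 1 and Propositions 2 and 3 are due to Anonymous (2026), and we know of no other proof of Proposition 2. The closest earlier result is Theorem 3.8 of Selk et al. (2020). Its proof expresses the relative entropy of a shifted Gaussian measure with respect to a Gibbs measure as an energy plus a smoothed potential and a constant. Lu et al. (2016) study Gaussian approximations whose covariance also varies. Both works use Gaussian changes of measure in infinite dimensions.

**Location families.** Writing a variational family as translates of one noise variable, whose entropy does not depend on the translation, is standard in variational inference (Titsias and Lázaro-Gredilla, 2014; Domke, 2020; Margossian and Saul, 2024). We borrow this device and apply it to a difference of divergences, obtaining an error independent of the grid. Studying Wiener measure through time grids is classical (Cameron and Martin, 1944).

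**Entropy projections.** The derivation of the exponential form in Appendix C.1 and the identification of $P^\star$ in Appendix D are the usual arguments for information projections (Csiszár, 1975). The Gaussian translation in Appendix D also appears in the original treatment of the mean constraint. Our finiteness check uses the symmetrised divergence of Jeffreys (1946).

## C Proof of the Bridge Comparison

### C.1 Assumptions and notation

**The multiplier.** Dual attainment means that, for some $\psi_0\in L^1(p_0)$ and $\psi_1\in L^1(p_1)$, the function $U=\psi_0(X_0)+\psi_1(X_1)+\lambda^\star f(X_\tau)$ satisfies

$$\mathrm{KL}(P^\star\|R)=\mathbb E_{P^\star}U-\log\mathbb E_Re^U.$$

The left side minus the right side is the relative entropy of $P^\star$ with respect to the probability law proportional to $e^UR$. Hence $P^\star$ equals that law and is a $\lambda^\star f$-bridge. We use dual attainment only through this property, which is also immediate from the conditional form stated in Anonymous (2026, Appendix G.3).

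**Grids.** Let $D=\{0=t_0<\dots<t_m=1\}$ consist of $\tau$ and the multiples of $2^{-j}$ in $[0,1]$. Write $\mathrm{KL}_D$ for the relative entropy between the marginals on $D$, and put

$$|u|_D^2=\sum_{i=1}^m\frac{\|u_{t_i}-u_{t_{i-1}}\|^2}{t_i-t_{i-1}}.$$

For path laws $Q,P$ and an interpolant $I=\ell+h$, as $j\to\infty$,

$$\mathrm{KL}_D(Q\|P)\to\mathrm{KL}(Q\|P),\qquad \mathbb E|h|_D^2\to A(I).\tag{4}$$

The first limit is a general fact: if increasing σ-fields $\mathcal F_j$ generate $\mathcal F$, then $\mathrm{KL}(Q|_{\mathcal F_j}\|P|_{\mathcal F_j})\to\mathrm{KL}(Q\|P)$ in $[0,\infty]$ for all probability measures $Q,P$ on $\mathcal F$ (van Erven and Harremoës, 2014, Theorem 21).

For the second, Cauchy–Schwarz gives $\mathbb E|h|_D^2\le A(I)$. The difference quotients of $h$ converge almost everywhere to $\dot h$, so Fatou's lemma gives $\liminf\mathbb E|h|_D^2\ge A(I)$.

### C.2 Proofs

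*Proof of Proposition 1.* Write $I=\ell+h$ and $J=\ell+k$. Describe a path on $D$ by $Z$ and the interior grid values of $u=X-\ell$, with $u_0=u_1=0$. The grid values of $N$ have density $\varphi(u)\propto e^{-|u|_D^2/(2\sigma^2)}$. Given $Z$, the density of $u$ is therefore $\varphi(u-h)$ under $Q_I$, while under $P$ it is

$$p(u)=\frac{e^{-S(u)}}{C(Z)},\qquad S(u)=\frac{|u|_D^2}{2\sigma^2}-F(\ell_\tau+u_\tau).$$

The normaliser $C(Z)$ is finite $\pi$-almost surely because $P$ has finite mass.

Since $Z\sim\pi$ under both laws, $\mathrm{KL}_D(Q_I\|P)$ is the expectation of

$$\log\varphi(N)+\log C(Z)+S(h+N).$$

Only the last term depends on the interpolant. That term is integrable, since $\mathbb E\|h_t\|^2\le A(I)$ and either $F=0$ or $F$ has at most quadratic growth with $\ell_\tau\in L^2$. Thus, allowing both sides to be infinite,

$$\mathrm{KL}_D(Q_I\|P)=\mathrm{KL}_D(Q_J\|P)+\mathbb EG(N),\qquad G(n):=S(h+n)-S(k+n).$$

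The terms $|n|_D^2$ cancel in $G$, leaving an affine function of $n$ plus $F(J_\tau+n_\tau)-F(I_\tau+n_\tau)$. By the definition of $\kappa$, the function $G(n)-\kappa\|n_\tau\|^2$ is concave. Since $N$ is centred and independent of $Z$, Jensen's inequality gives

$$\mathbb EG(N)\le\mathbb EG(0)+\kappa dc.$$

Now refine the grid. By (4), $\mathbb EG(0)\to L(I)-L(J)$ and (2) follows. ∎

*Proof of Proposition 2.* Take $P=P^\star$ and $F=\lambda^\star f$, so that $\kappa\le|\lambda^\star|H$. For every $J\in\mathcal I$, feasibility and minimality give $L(I^\star)\le L(J)$. Applying (2) and taking the infimum over $J$ yields

$$\varepsilon_{\rm app}\le\mathrm{KL}(Q_{I^\star}\|P^\star)\le\varepsilon_{\rm app}+|\lambda^\star|Hdc.$$

It remains to check that these quantities are finite. Given $Z$, the function $\log(p/\varphi)$ equals $F(\ell_\tau+u_\tau)$ plus a constant. Since $\int p\log(p/\varphi)\ge0$,

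$$\int\varphi\log\frac\varphi p\,du\le\int(p-\varphi)\log\frac p\varphi\,du=\int(p-\varphi)\,F(\ell_\tau+u_\tau)\,du.$$

Averaging over $Z$ and refining the grid gives $\mathrm{KL}(Q_\ell\|P^\star)\le\lambda^\star a-\mathbb EF(\ell_\tau+N_\tau)<\infty$. By (2) with $J=\ell$, every $\mathrm{KL}(Q_I\|P^\star)$ is finite. ∎

## D The Exact Cases

This appendix is not needed for Proposition 2. When $\kappa=0$, applying (2) to both $(I,J)$ and $(J,I)$ gives

$$\mathrm{KL}(Q_I\|P)=\mathrm{KL}(Q_J\|P)+L(I)-L(J).\tag{5}$$

*Proof of Corollary 1.* Take $F=0$, $P=Q_\ell$ and $J=\ell$ in (5). ∎

*Proof of Proposition 3.* Put $Q=Q_{I^\star}$, which satisfies the constraints in (1). Each coordinate of $N$ has covariance $b(t)c$ between times $t$ and $\tau$, so the process $N-bN_\tau$ is independent of $N_\tau$. Adding $b\Delta$ to $N$ leaves that process unchanged and translates $N_\tau$ by $\Delta$. Dividing two Gaussian densities on $\mathbb R^d$ therefore gives

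$$\frac{dQ}{dR}=\frac{d\pi}{dR_{0,1}}(Z)\,\exp\Big(\frac{\Delta^\top(X_\tau-\ell_\tau)}{c}-\frac{\|\Delta\|^2}{2c}\Big).\tag{6}$$

Here $\mathrm{KL}(\pi\|R_{0,1})\le\mathrm{KL}(P^\star\|R)<\infty$, and (6) is positive $P^\star$-almost surely. The laws $P^\star$ and $Q$ share their endpoint law and their mean at time $\tau$, so the logarithm of (6) has the same finite expectation under both. By minimality of $P^\star$,

$$\mathrm{KL}(P^\star\|Q)=\mathrm{KL}(P^\star\|R)-\mathrm{KL}(Q\|R)\le0.$$

Hence $P^\star=Q$.

By (6), $P^\star$ is an $F$-bridge for the linear function $F(x)=\Delta^\top x/c$. For every feasible $I$, equation (5) with $J=I^\star$ reads

$$A(I)-A(I^\star)=2\sigma^2\,\mathrm{KL}(Q_I\|P^\star)\ge0.$$

Equality forces $Q_I=Q_{I^\star}$, and taking conditional means given $Z$ then gives $I=I^\star$.

Finally, the pair $(I_t^\star,\,I_t^\star+N_t)$ couples $\operatorname{Law}(I_t^\star)$ with $P_t^\star$ at squared cost $\mathbb E\|N_t\|^2=d\sigma^2t(1-t)$. ∎
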